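# When Does a Robust Markov Decision Process Have a Pure Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2022) learn a robust policy by computing a Nash equilibrium between a deterministic policy and a single additive perturbation of the transitions. Their two kinds of examples are pair-wise perturbations, chosen independently for each state-action pair, and homogeneous perturbations, shared by all pairs. We ask for which fixed perturbation sets this equilibrium exists, and show that these two kinds account for all of them. If equilibria exist for all rewards on an open set of nominal models, however small, then the effect of the worst-case perturbation splits into a pair-wise term and a homogeneous term. We give the exact criterion. A set has equilibria at all scales if and only if adding a homogeneous set makes it equivalent to a pair-wise set plus a homogeneous set. For every other set, the worst-case duality gap is linear in the scale at small scales. No convexity is assumed. As a consequence, one backward recursion replaces the equilibrium solver, and the sample complexity improves by a factor of the number of states per depth.

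## 1 Introduction

A policy trained in a simulator may be deployed in an environment with different dynamics. A robust Markov decision process (RMDP) describes this mismatch by a set of perturbations and evaluates each policy under its worst one. If the perturbations of different state-action pairs are independent, dynamic programming solves the problem (Iyengar 2005; Nilim and El Ghaoui 2005).

Li et al. (2022) handle coupled perturbations by a reduction to a game. They estimate the simulator from samples and pass the estimate to a Nash equilibrium (NE) solver, which is assumed to return a deterministic policy and a perturbation that are best responses to each other. To illustrate the reach of this method, they introduce homogeneous perturbations and solve them by counterfactual regret minimization on a game tree.

Such an equilibrium need not exist, because coupling can make randomization useful (Wiesemann, Kuhn, and Rustem 2013). Several sufficient conditions are known. We ask the converse question: **what must a perturbation set look like if the solver always has an equilibrium to return?** Since the solver receives an estimated model, the natural requirement is existence on a neighborhood of the nominal model.

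**Our Contributions.** We answer this question for every fixed compact perturbation set. Theorem 1 is a necessary and sufficient condition on an arbitrary neighborhood. It shows that equilibrium at the initial state alone forces a Bellman recursion at every state. Theorem 2 describes geometrically the sets that have equilibria at all scales, and shows that allowing an error sublinear in the scale adds no new sets.

These results also sharpen the learning guarantees. Let there be $S$ states, $A$ actions, horizon $H$ and at most $D$ states per depth. For coupled fixed sets, the bound of Li et al. is $\widetilde O(DSAH^4/\epsilon^2)$. We obtain $\widetilde O(SAH^4/\epsilon^2)$ for every set in our classification, and $\widetilde O(SAH^3/\epsilon^2)$ for homogeneous sets when $\epsilon\le\sqrt H$.

## 2 Problem Formulation

### 2.1 Markov Decision Process

The states form disjoint depths $\mathcal S_1=\{s_0\},\mathcal S_2,\dots,\mathcal S_H$. We assume $H\ge2$, $A\ge2$, and $|\mathcal S_h|\ge2$ for $h\ge2$. A *row* is a pair $i=(s,a)\in\mathcal I_h:=\mathcal S_h\times\mathcal A$ with $h<H$. A kernel $P$ assigns to it a distribution $P_i$ on $\mathcal S_{h+1}$. Rewards $r(s,a)\in[0,1]$ are deterministic, and policies $\pi$ are deterministic and Markov. A *path* $\gamma$ consists of one row $\gamma_h$ from each $\mathcal I_h$.

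Let $E_h\subset\mathbb R^{\mathcal S_h}$ be the space of vectors with sum zero, and let $E=E_2\times\dots\times E_H$. For $f\in\mathbb R^{\mathcal S_h}$, let $\bar f\in E_h$ be $f$ minus its average. For a value function $V$, write $\bar V=(\bar V_2,\dots,\bar V_H)$.

### 2.2 Robust Markov Decision Process

A perturbation $\sigma$ assigns a vector $\sigma_i\in E_{h+1}$ to each $i\in\mathcal I_h$. Its effect on $v\in E$ is
$$\sigma[v](i)=\sigma_i\cdot v_{h+1}.$$
All perturbation sets are nonempty and compact, and do not depend on the kernel. A set is *pair-wise* if it is a product over rows. It is *homogeneous* if each of its elements assigns one vector to all rows of the same depth. The vectors at different depths may be coupled arbitrarily. The homogeneous sets of Li et al. are those in which these vectors coincide.

Fix a set $U$. A kernel $P$ is *admissible* if $P+\sigma$ is a kernel for all $\sigma\in U$. In the perturbed model, let $V_h^{\pi,\sigma}$ be the value vector of $\pi$ at depth $h$, and let $\xi_P^{\pi,\sigma}(i)$ be the probability of visiting row $i$. Put
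$$J(\pi,\sigma;P,r)=V_1^{\pi,\sigma}(s_0),\qquad F_\pi(P,r)=\min_{\sigma\in U}J(\pi,\sigma;P,r),\qquad Err(\pi)=\max_{\pi'}F_{\pi'}-F_\pi .$$

### 2.3 A Simple Case for Intuition

At $s_0$, the agent chooses between states $s_1$ and $s_2$. From either state, it reaches a reward of one with probability $1/2$. The perturbation lowers these probabilities by $x_1,x_2\ge0$. Let $0<t\le1/2$.

If $x_1,x_2\le t$ are chosen independently, or if $x_1=x_2\le t$, an equilibrium exists. Under the shared budget $x_1+x_2\le t$, the agent can guarantee only $1/2-t$, while the opponent can hold it only to $1/2-t/2$. Thus even a convex set with no competition between the actions of a state can lack an equilibrium.

## 3 Methodology

### 3.1 The Game and Its Solvability

A *pure NE* is a pair $(\pi,\sigma)$ such that $J(\pi',\sigma)\le J(\pi,\sigma)\le J(\pi,\sigma')$ for all $\pi'$ and all $\sigma'\in U$. It exists exactly when the duality gap
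$$\min_{\sigma\in U}\max_\pi J-\max_\pi\min_{\sigma\in U}J$$
vanishes. We call $U$ *solvable at $P$* if a pure NE exists for every reward. By affine rescaling, it makes no difference whether we allow all real rewards here.

A *box* is a set $\Omega=\prod_i\Omega_i$ of admissible kernels in which each $\Omega_i$ is a nonempty, relatively open set of strictly positive distributions. Every nonempty open set of admissible kernels contains a box. By openness, $P+\sigma$ is strictly positive whenever $P\in\Omega$ and $\sigma\in U$.

### 3.2 Method for Solvable Sets

Given functions $c_i:E_{h+1}\to\mathbb R$ for $i\in\mathcal I_h$, consider the recursion
$$V_H(s)=\max_a r(s,a),\qquad V_h(s)=\max_a\big\{r(s,a)+P_{s,a}\cdot V_{h+1}+c_{s,a}(\bar V_{h+1})\big\}.\tag{1}$$

**Algorithm 1.** Draw $N$ next states from each row of the generative model $P$, and form the empirical kernel $\widehat P$. Run (1) with $\widehat P$ and return a greedy policy $\widehat\pi$.

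The theorems below supply the functions $c_i$. The algorithm is defined even if $\widehat P$ is not admissible.

### 3.3 Theoretical Analysis

**Theorem 1.** *A set $U$ is solvable at every kernel of a box $\Omega$ if and only if there are functions $c_i$ with the following property. For each $v\in E$, there are $\sigma_v\in U$ and numbers $k_h(v)$ such that*
$$\sigma_v[v](i)=c_i(v_{h+1})+k_h(v)\qquad\text{for all }h<H,\ i\in\mathcal I_h,\tag{2}$$
$$\big\langle\xi_P^{\pi,\sigma},\,\sigma[v]-\sigma_v[v]\big\rangle\ge0\qquad\text{for all }\pi,\ \sigma\in U,\ P\in\Omega.\tag{3}$$
*In that case, for all $P\in\Omega$ and all $r$, the equilibrium policies are exactly the greedy policies of (1). Each forms a pure NE with $\sigma_{\bar V}$.*

Equation (2) is the split into a pair-wise term and a homogeneous term. Inequality (3) says that, once the values $v$ are given, one perturbation is worst for all policies and all kernels in the box.

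*Proof overview.* The complete proof is in Appendices A and B.1. Necessity takes three steps.

**Step 1.** Tune the rewards until two actions tie. An equilibrium must then be worst for both. As their transitions vary independently, two convex functions must share a subgradient at every pair of points, so both are affine. We deduce that, for each policy, centered worst-case values determine the reward up to a constant at each depth.

**Step 2.** Parametrize the problem by these values. The worst-case effects for different policies then fit into one function on rows. This gives a reward under which all policies tie, and an equilibrium for that reward satisfies (3).

**Step 3.** Differentiating (3) in $v$ gives (2).

The criterion becomes geometric when $U$ is used as a shape with an adjustable scale. Let $\Gamma(U)$ be the supremum of the duality gap over admissible kernels and rewards in $[0,1]$, taken to be zero if no kernel is admissible. For a tuple $d$ of distributions, one on each $\mathcal I_h$, put
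$$g_U(d,v)=\min_{\sigma\in U}\langle d,\sigma[v]\rangle .$$
Write $U\simeq U'$ if $g_U=g_{U'}$. Sums of sets are Minkowski sums. The *pair-wise hull* of $U$ is the product of its projections onto the rows.

**Theorem 2.** *The following statements are equivalent.*

- *(a) $\Gamma(tU)=0$ for all $t>0$.*
- *(b) $\liminf_{t\downarrow0}\Gamma(tU)/t=0$.*
- *(c) For each $v\in E$, one element of $U$ minimizes $\sum_{i\in\gamma}\sigma[v](i)$ for all paths $\gamma$ simultaneously.*
- *(d) $U+W'\simeq R+W$ for some pair-wise set $R$ and homogeneous sets $W,W'$.*

*When they hold, one can take $c_i(w)=\min_{\sigma\in U}\sigma_i\cdot w$ and let $R$ be the pair-wise hull of $U$. Then $K(v)=g_U(d,v)-g_R(d,v)$ does not depend on $d$. At every admissible kernel, the greedy policies of (1) are equilibrium policies, and*
$$F_\pi(P,r)=V^\pi_1(s_0)+K(\bar V^\pi),\tag{4}$$
*where $V^\pi$ solves (1) with the actions fixed to those of $\pi$.*

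For these sets, the robust policy is found by discarding all coupling. The coupling still affects its value, through $K$. Formula (4) also shows that equivalent sets in this class give every policy the same robust value.

For all other sets, $\Gamma(tU)=\Theta(t)$ as $t\downarrow0$. The lower bound is the failure of (b). The upper bound holds because $J$ is Lipschitz in the perturbation.

**Theorem 3.** *Suppose that $U$ is solvable throughout a box containing $P$, or that $U$ satisfies the conditions of Theorem 2 and $P$ is admissible. Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. If*
$$N\ge\frac{8H^4\ln(2SA/\delta)}{\epsilon^2},$$
*then Algorithm 1, with the corresponding functions $c_i$, has $Err(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$.*

Li et al. obtain this order for fixed pair-wise sets, and pay an additional factor $D$ for coupled ones. When $\widehat P$ lies in the box, Theorem 1 shows that their solver returns a greedy policy of Algorithm 1.

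## 4 Cases and Extensions

### 4.1 Homogeneous Perturbation

For a homogeneous set, (2) holds with $c_i=0$. Recursion (1) is then ordinary dynamic programming, and no game tree is needed. The sample complexity also has the usual non-robust order.

**Theorem 4.** *Let $U$ be homogeneous, let $P$ be admissible, and let $\epsilon\in(0,\sqrt H]$ and $\delta\in(0,1)$. If $N\ge100H^3\ln(2SA/\delta)/\epsilon^2$, then Algorithm 1 with $c_i=0$ has $Err(\widehat\pi)\le\epsilon$ with probability at least $1-\delta$.*

### 4.2 Shared Budgets

Choose a norm on each $E_h$. Combine the numbers $\|\sigma_{s,a}\|$ by an $\ell_{p_A}$ norm over actions, then an $\ell_{p_S}$ norm over the states of each depth, and finally an $\ell_{p_H}$ norm over depths. Let $U$ be the resulting unit ball.

**Corollary 5.** *For $H\ge3$, this set satisfies the conditions of Theorem 2 if and only if $p_A=p_S=\infty$. The exponent $p_H$ is arbitrary.*

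In this family, a budget can be shared across time, but not across states or actions.

### 4.3 A Solvable Set That Is Not a Sum

The set $W'$ in Theorem 2(d) cannot be omitted. Let $H=3$, $A=2$, $|\mathcal S_2|=3$ and $|\mathcal S_3|=2$. Choose a basis $p,q$ of $E_2$ and a nonzero $z\in E_3$. Define
$$C_1^+=\operatorname{conv}\{0,p,q\},\quad C_2^+=[0,q-p],\quad C_1^-=[0,p]+[0,-q],\quad C_2^-=-C_1^+ .$$
An element of $U$ chooses a sign, perturbs the two rows of depth 1 by a point of $C_1^\pm\times C_2^\pm$, and perturbs every row of depth 2 by $\pm z$.

**Proposition 6.** *This set satisfies the conditions of Theorem 2, but is not equivalent to any sum of a pair-wise set and a homogeneous set.*

## 5 Discussions

**Why a neighborhood is needed:** Solvability at one kernel allows arbitrary dependence of the robust value on the policy.

**Proposition 7.** *For every $n\ge2$ and $f:\{0,1\}^n\to\mathbb R$, there is an instance with $H=3$, $A=2$ and $|\mathcal S_2|=n$ in which $U$ is solvable at the uniform kernel. For a suitable reward and some $\eta>0$, choosing actions $z\in\{0,1\}^n$ at depth 2 has robust value $1/2+\eta f(z)$.*

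**Model-dependent sets:** Li et al. also allow the set of test models to depend on the nominal kernel. Assigning the test models of Proposition 7 to every nominal kernel gives a constraint that is solvable everywhere and encodes an arbitrary $f$. An extension of our classification would therefore have to restrict this dependence.

**Scope:** Our results cover constraints of the form "$P+U$ intersected with the set of kernels" at admissible $P$. They do not classify equilibria with randomized policies.

## 6 Related Work

Iyengar (2005) and Nilim and El Ghaoui (2005) treat pair-wise, or $(s,a)$-rectangular, sets. Goyal and Grand-Clément (2023) prove duality and deterministic optimality for factor models. Li and Shapiro (2023) study duality in finite horizon under several forms of rectangularity.

The closest work is by Grand-Clément, Si, and Wang (2024). For discounted problems, they characterize the sets whose robust values can be evaluated by dynamic programming, and derive strong duality for the convex ones. Our condition (c) is a path-wise relative of their simultaneous solvability property. We argue in the other direction: we assume only an equilibrium, at one initial state, and derive the recursion. In addition, their sets have the same values as their rectangular hulls, whereas ours can have $K\ne0$ in (4). The derivation of rectangularity from dynamic consistency by Epstein and Schneider (2003) is similar in spirit.

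Several ingredients are borrowed. Lemma 1 is a form of potential-based shaping (Ng, Harada, and Russell 1999). That different kernels can have the same optimal actions for all rewards is known; see Batra (2026). Theorem 4 adapts the total variance argument of Azar, Munos, and Kappen (2013). Proposition 6 uses the classical fact that a regular hexagon is both a sum of two triangles and a sum of three segments.

## 7 Conclusion

We characterized the fixed perturbation sets for which a robust MDP has a pure Nash equilibrium for all rewards, both on a neighborhood and at all scales. In both cases, the worst-case effect is a pair-wise term plus a homogeneous term. The robust policy is then given by one backward recursion and can be learned from $\widetilde O(SAH^4/\epsilon^2)$ samples.

## Appendix A: Lemmas

For use in Theorem 2, we prove Theorem 1 in a slightly more general form. In Appendices A and B.1, a perturbation may have additional coordinates $\beta_\sigma(i)$, which are added to the rewards of the rows. We then set
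$$\sigma[v](i)=\beta_\sigma(i)+\sigma_i\cdot v_{h+1},$$
and solvability refers to all real rewards.

Let $B_\pi(P,r)$ be the set of perturbations attaining $F_\pi(P,r)$. It depends only on the pairs used by $\pi$. Adding a constant to all rewards at one depth shifts $J$ by that constant, and changes neither $B_\pi$ nor any centered value vector.

For $v\in E$, put $v_1=0$. For a function $x$ on rows, define
$$r_{P,v,x}(s,a)=\begin{cases}v_h(s)-P_{s,a}\cdot v_{h+1}-x(s,a),&s\in\mathcal S_h,\ h<H,\\ v_H(s),&s\in\mathcal S_H.\end{cases}$$

**Lemma 1.** *For admissible $P$,*
$$J(\pi,\sigma;P,r_{P,v,x})=\langle\xi_P^{\pi,\sigma},\sigma[v]-x\rangle.\tag{5}$$
*If $\sigma[v]-x$ depends only on the depth along the rows used by $\pi$, then $\bar V^{\pi,\sigma}=v$ for this reward. Conversely, any reward with $\bar V^{\pi,\sigma}=v$ agrees with $r_{P,v,\sigma[v]}$ on the pairs used by $\pi$, up to a constant at each depth.*

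*Proof.* For $r_{P,v,x}$, we have $V_H^{\pi,\sigma}=v_H$. With $i=(s,\pi(s))$, the Bellman equation gives
$$V_h^{\pi,\sigma}(s)-v_h(s)=\sigma[v](i)-x(i)+(P_i+\sigma_i)\cdot(V_{h+1}^{\pi,\sigma}-v_{h+1}).$$
Unrolling proves the first two claims. Solving the Bellman equation for the reward proves the last. ∎

In the next two lemmas, $U$ is solvable throughout a box $\Omega$.

**Lemma 2.** *Fix $\pi$, $P\in\Omega$ and $r$.*

- *(a) All $\tau\in B_\pi(P,r)$ have the same centered values $\bar V^{\pi,\tau}$. Denote them by $u=u^\pi(P,r)\in E$.*
- *(b) Let $P'\in\Omega$, and obtain $r'$ by adding $(P_i-P_i')\cdot u_{h+1}$ to the reward of each $i\in\mathcal I_h$. Then $F_\pi(P',r')=F_\pi(P,r)$ and $B_\pi(P',r')=B_\pi(P,r)$.*
- *(c) If $\pi'$ differs from $\pi$ at exactly one state, of depth less than $H$, then some reward $r''$ satisfies $u^{\pi'}(P,r'')=u$ and $B_{\pi'}(P,r'')\cap B_\pi(P,r)\ne\emptyset$.*

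*Proof.* Fix $s\in\mathcal S_h$ with $h<H$, and let $\pi'$ differ from $\pi$ exactly at $s$. Write $i=(s,\pi(s))$, $j=(s,\pi'(s))$ and $y=F_\pi(P,r)$. For $\sigma\in U$, let $m_\sigma>0$ be the probability of reaching $s$, and put
$$Y_\sigma=V_{h+1}^{\pi,\sigma},\qquad \alpha_\sigma=J(\pi,\sigma)-m_\sigma V_h^{\pi,\sigma}(s).$$
These three quantities are the same for $\pi$ and $\pi'$, and do not depend on the transitions or rewards at $s$. For $l\in\{i,j\}$ and $p\in\Omega_l$, define
$$\ell_{l,\sigma}(p)=\frac{y-\alpha_\sigma}{m_\sigma}-\beta_\sigma(l)-(p+\sigma_l)\cdot Y_\sigma,\qquad \phi_l(p)=\max_{\sigma\in U}\ell_{l,\sigma}(p).$$
If row $l$ has transition $p$ and reward $\zeta$, the corresponding policy ($\pi$ or $\pi'$) earns $y+m_\sigma(\zeta-\ell_{l,\sigma}(p))$. Its robust value is therefore $y$ exactly when $\zeta=\phi_l(p)$. In that case, its worst perturbations are the maximizers defining $\phi_l(p)$. In particular, $r(i)=\phi_i(P_i)$.

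Take any $p\in\Omega_i$ and $q\in\Omega_j$. Give rows $i,j$ these transitions and the rewards $\phi_i(p),\phi_j(q)$. Give reward $-M$ to every pair used by neither policy. By compactness, every state is reached with probability bounded away from zero, uniformly over policies and perturbations. For large $M$, every policy other than $\pi,\pi'$ thus earns less than $y$, and the max-min value is $y$.

An equilibrium perturbation $\sigma$ holds both policies to $y$. It therefore attains both $\phi_i(p)$ and $\phi_j(q)$. Hence $-\bar Y_\sigma$ is a subgradient of the convex function $\phi_i$ at $p$ and of $\phi_j$ at $q$, relative to the affine hull of the simplex.

Fix $q$ at which $\phi_j$ is differentiable, and call its gradient $-u_{h+1}$. This vector is a subgradient of $\phi_i$ at every $p\in\Omega_i$. Applying the subgradient inequality in both directions gives
$$\phi_i(p)=\phi_i(P_i)+(P_i-p)\cdot u_{h+1}\qquad(p\in\Omega_i).$$
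An affine minorant that touches an affine function on an open set coincides with it. So the maximizers defining $\phi_i(p)$ do not depend on $p$, and all have $\bar Y_\sigma=u_{h+1}$. This proves (a).

It also proves (b) when only row $i$ changes. That change preserves the value functions of all worst perturbations, so it preserves $u$. Changing the rows one at a time proves (b).

For (c), take $p=P_i$ and $q=P_j$, and let $r''$ be the reward constructed above. Against the common maximizer, both policies earn $y$. They therefore have the same value at $s$, and hence at every state. ∎

**Lemma 3.** *Fix $\pi$ and $P\in\Omega$. Regard $r\in E$ as the reward $r(s,a)=r_h(s)$, with $r_1=0$. Then $u=u^\pi(P,\cdot):E\to E$ is a bijection with a Lipschitz inverse.*

*Proof.* Fix $h\ge2$. For small $w\in E_h$, let $P^w\in\Omega$ be obtained by adding $w$ to every row of depth $h-1$. The reward correction in Lemma 2(b) is then the constant $-w\cdot u_h(r)$ on that depth. Consequently,
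$$B_\pi(P^w,r)=B_\pi(P,r),\qquad F_\pi(P^w,r)=F_\pi(P,r)+w\cdot u_h(r).\tag{6}$$
Since $F_\pi$ is Lipschitz in the reward, so is $u$. The change of kernel adds exactly $w$ to the state distribution at depth $h$, so for every $\sigma$,
$$J(\pi,\sigma;P^w,r)=J(\pi,\sigma;P,r)+w\cdot V_h^{\pi,\sigma}(r).\tag{7}$$

Let $r(t)$ be a line segment. For almost every $t$, both $F_\pi(P,r(\cdot))$ and $u(r(\cdot))$ are differentiable at $t$. Fix such a $t$ and some $\sigma\in B_\pi(P,r(t))$. For each of the kernels $P$ and $P^w$, the function $J(\pi,\sigma)-F_\pi$ is nonnegative along the segment and zero at $t$. Its derivative at $t$ therefore vanishes.

Subtracting these two identities and using (6) and (7) gives $w\cdot\dot u_h=w\cdot\dot V_h^{\pi,\sigma}$ for all small $w\in E_h$. Thus $\dot u_h$ is the centered version of $\dot V_h^{\pi,\sigma}$. Differentiating the Bellman equation yields, for $2\le h<H$,
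$$\dot u_h=\dot r_h+\overline{Q_h\dot u_{h+1}},$$
where $Q_h$ is the transition matrix of $\pi$ under $P+\sigma$. Also $u_H=r_H$.

If the rewards at depths greater than $h$ are constant along the segment, backward induction gives $\dot u_h=\dot r_h$ almost everywhere. Hence
$$u_h(r)=r_h+\psi_h(r_{h+1},\dots,r_H)$$
with $\psi_h$ Lipschitz. Back-substitution gives a Lipschitz inverse. ∎

## Appendix B: Proofs for Theorems

### B.1 Proof for Theorem 1

**Sufficiency.** Let $V$ solve (1), and let $v=\bar V$. Let $\Delta(s,a)\ge0$ be the amount by which action $a$ misses the maximum in (1). By (2), the reward $r$ equals $r_{P,v,\sigma_v[v]}-\Delta$ up to a constant at each depth. By (5), there is a constant $C$ such that
$$J(\pi,\sigma)=C+\langle\xi_P^{\pi,\sigma},\sigma[v]-\sigma_v[v]\rangle-\mathbb E^{\pi,\sigma}\sum_{h=1}^H\Delta(s_h,a_h).$$
No policy earns more than $C$ against $\sigma_v$. By (3), a greedy policy earns at least $C$ against every $\sigma$. Together they form a pure NE.

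For $P\in\Omega$, all states are reached with positive probability. A non-greedy policy therefore earns less than $C$ against $\sigma_v$, and is not an equilibrium policy.

**Necessity.** Let $T_\pi(v)$ be the set of $\tau\in U$ such that
$$\langle\xi_{P'}^{\pi,\sigma},\sigma[v]-\tau[v]\rangle\ge0\qquad\text{for all }\sigma\in U,\ P'\in\Omega .$$
Fix $P\in\Omega$.

**Step 1: one policy.** We first claim that
$$B_\pi(P,r)\subseteq T_\pi(u^\pi(P,r)).\tag{8}$$
Let $\tau\in B_\pi(P,r)$ and $v=u^\pi(P,r)$. By Lemma 1, we may replace $r$ by $r_{P,v,\tau[v]}$. Lemma 2(b) then gives $\tau\in B_\pi(P',r_{P',v,\tau[v]})$ for every $P'\in\Omega$, and (5) proves the claim.

Let $\rho^\pi:E\to E$ be the inverse map of Lemma 3. By (8), every $T_\pi(v)$ is nonempty. Take any $\tau\in T_\pi(v)$. By Lemma 1, it is worst for $\pi$ under $r_{P,v,\tau[v]}$, with robust value zero and centered values $v$. Restricting this reward to $\pi$ and centering each depth must therefore give $\rho^\pi(v)$. No constant is needed at depth $H$, where the reward is already centered. So for $s\in\mathcal S_h$ with $h<H$,
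$$\tau[v](s,\pi(s))=v_h(s)-P_{s,\pi(s)}\cdot v_{h+1}-\rho^\pi(v)_h(s)+\kappa_h,\qquad\sum_{h<H}\kappa_h=F_\pi(P,\rho^\pi(v)).\tag{9}$$

Consider functions on the states of depth less than $H$. Let $Z$ be the subspace of those that are constant at each depth, with the constants summing to zero. Let $X^\pi(v)$ be the class modulo $Z$ of $s\mapsto\tau[v](s,\pi(s))$. By (9), this class does not depend on $\tau\in T_\pi(v)$ and is Lipschitz in $v$. By its definition, it does not depend on the actions at depth $H$.

**Step 2: all policies.** Fix $v$, and let $\mathbf e_s$ be the class of the indicator of $s$. If $\pi,\pi'$ differ only at $s$, then Lemma 2(c) and (8) give an element of $T_\pi(v)\cap T_{\pi'}(v)$. Hence
$$X^{\pi'}(v)-X^\pi(v)\in\mathbb R\mathbf e_s .$$
A nonzero element of $Z$ is nonzero on at least two entire depths, and thus on at least three states. So $\mathbf e_s$ and $\mathbf e_{s'}$ are linearly independent for $s\ne s'$.

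Change the actions at $s$ and $s'$, and form the mixed second difference of $\pi\mapsto X^\pi(v)$. It lies in $\mathbb R\mathbf e_s\cap\mathbb R\mathbf e_{s'}=\{0\}$. The effect of changing one action therefore does not depend on the other actions. It follows that there is a function $x$ on rows such that $s\mapsto x(s,\pi(s))$ represents $X^\pi(v)$ for every $\pi$.

Use the reward $r_{P,v,x}$. Elements of $Z$ sum to zero along every trajectory. For $\tau\in T_\pi(v)$, equation (5) thus gives
$$J(\pi,\sigma)=\langle\xi_P^{\pi,\sigma},\sigma[v]-\tau[v]\rangle\ge0,$$
with equality at $\sigma=\tau$. Every policy therefore has robust value zero and, by Lemma 1, centered worst-case values $v$.

Let $\sigma_v$ be an equilibrium perturbation for this reward. It holds every policy to zero, so it belongs to every $B_\pi$. By (8), it belongs to every $T_\pi(v)$. This is (3).

**Step 3: the split.** For a path $\gamma$, put $G_\gamma(v)=\sum_{i\in\gamma}\sigma_v[v](i)$. This is a linear function of $X^\pi(v)$ for any $\pi$ that uses $\gamma$, so it is Lipschitz.

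Let $v(t)$ be a segment. For almost every $t$, all the functions $G_\gamma(v(\cdot))$ are differentiable at $t$. Fix such a $t$, and set $\sigma=\sigma_{v(t)}$. By (3), for every $\pi$ and every kernel $Q\in\Omega+\sigma$,
$$\sum_\gamma\Pr\nolimits_Q^\pi(\gamma)\Big(\sum_{i\in\gamma}\sigma[v(t')](i)-G_\gamma(v(t'))\Big)\ge0,$$
with equality at $t'=t$. The derivative at $t$ is therefore zero. This derivative is a polynomial in $Q$ that vanishes on an open set of kernels, so it vanishes for all kernels. Choosing $Q$ and $\pi$ to follow $\gamma$ with probability one gives
$$\frac{d}{dt}G_\gamma(v(t))=\sum_{h<H}(\sigma_{v(t)})_{\gamma_h}\cdot\dot v_{h+1}\qquad\text{for almost every }t.\tag{10}$$

Let $\gamma,\gamma'$ differ only at depth $h$, where they use rows $i,j$. By (10), the difference
$$G_\gamma(v)-G_{\gamma'}(v)=\sigma_v[v](i)-\sigma_v[v](j)$$
is constant along every segment on which $v_{h+1}$ is constant. It thus depends only on $v_{h+1}$. For $w\in E_{h+1}$, let $\iota w\in E$ have component $w$ at depth $h+1$ and zero elsewhere. Then (2) holds with $c_i(w)=\sigma_{\iota w}[\iota w](i)$. ∎

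### B.2 Proof for Theorem 2

That (a) implies (b) is immediate.

**(b) implies (c).** Fix $v\in E$, a strictly positive kernel $P$, and a real reward $\rho$. For small $t$, the kernel $P$ is admissible for $tU$. The rewards $r_t=r_{P,v,0}+t\rho$ are uniformly bounded, so their duality gap for $tU$ is $O(\Gamma(tU))$. By (5),
$$\frac1tJ(\pi,t\sigma;P,r_t)\longrightarrow\langle\xi_P^{\pi,0},\sigma[v]\rangle+J(\pi,0;P,\rho)$$
as $t\downarrow0$, uniformly in $\pi$ and $\sigma\in U$. By (b), the limiting game has gap zero.

The limiting game is the RMDP with reward perturbations $\{\sigma[v]:\sigma\in U\}$ and no transition perturbation. Since $P$ and $\rho$ were arbitrary, this set is solvable on the box of all strictly positive kernels. The general form of Theorem 1 gives $\sigma_v\in U$ such that
$$\langle\xi_P^{\pi,0},\sigma[v]-\sigma_v[v]\rangle\ge0$$
for all $\sigma$, $\pi$ and strictly positive $P$. Letting $P$ tend to a deterministic kernel proves (c).

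**(c) implies (a), (d) and the final claims.** Let $\sigma_v$ be a simultaneous minimizer. Every tuple $d$, and in particular every $\xi_P^{\pi,\sigma}$, is a mixture of path indicators. So $\sigma_v$ attains $g_U(d,v)$ for all $d$, and (3) holds at all admissible kernels.

The function $G_\gamma(v)=\min_\sigma\sum_{i\in\gamma}\sigma[v](i)$ is Lipschitz, and the linear function defined by $\sigma_v$ touches it from above at $v$. Hence (10) holds. The last paragraph of Step 3 then gives (2), with $c_i(w)=\min_\sigma\sigma_i\cdot w$.

The sufficiency argument in B.1 now shows that greedy policies are equilibrium policies at every admissible kernel. Since (c) is invariant under scaling, (a) follows.

Let $R$ be the pair-wise hull. By (2), $g_U=g_R+K$ with $K=\sum_hk_h$. Fix a path $\gamma$. Let $W$ consist of the homogeneous perturbations with depth vectors $(\sigma_{\gamma_h})_{h<H}$, for $\sigma\in U$. Define $W'$ in the same way from $R$. Evaluating $g_U=g_R+K$ at the indicator of $\gamma$ gives $g_W=g_{W'}+K$. Thus $g_U+g_{W'}=g_R+g_W$. Since $g$ is additive under Minkowski sums, this is (d).

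Finally, put $v=\bar V^\pi$ and $x(i)=c_i(v_{h+1})$. On the pairs used by $\pi$, the reward differs from $r_{P,v,x}$ by constants at each depth whose sum is $V_1^\pi(s_0)$. Therefore
$$J(\pi,\sigma)=V_1^\pi(s_0)+\langle\xi_P^{\pi,\sigma},\sigma[v]-x\rangle\ge V_1^\pi(s_0)+K(v),$$
with equality at $\sigma_v$. This proves (4).

**(d) implies (c).** The function $g_R$ is linear in $d$, while $g_W$ and $g_{W'}$ do not depend on $d$. So $g_U(\cdot,v)$ is affine. Let $\sigma$ attain $g_U(d,v)$ when $d$ is the average of all path indicators. The average of its path sums equals the average of the minimal path sums. Hence it attains every one of these minima. ∎

### B.3 Proof for Theorem 3

Let $L=\ln(2SA/\delta)$, let $\widehat V$ be the values computed by Algorithm 1, and let $b_h=\max\widehat V_h-\min\widehat V_h$. Put
$$e(i)=(\widehat P_i-P_i)\cdot\widehat V_{h+1}\qquad(i\in\mathcal I_h),$$
and $e=0$ at depth $H$. The vector $\widehat V_{h+1}$ is independent of the samples at depth $h$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every row satisfies
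$$|e(i)|\le b_{h+1}\sqrt{L/(2N)}\le b_{h+1}\,\epsilon/(4H^2).$$

Observe that $\widehat V$ solves (1) for the true kernel $P$ and the reward $r+e$. Thus $\widehat\pi$ maximizes $F_\pi(P,r+e)$. Let $v$ be the centered version of $\widehat V$. By (2), each $\widehat V_h$ differs by a constant from the optimal value vector of the ordinary MDP $(P+\sigma_v,r+e)$.

If $|e|\le1/2$ at all depths greater than $h$, it follows that $b_{h+1}\le2H$. Then $|e|\le\epsilon/(2H)\le1/2$ at depth $h$. By backward induction, this bound holds everywhere. Replacing $r$ by $r+e$ therefore changes every robust value by at most $\epsilon/2$, and $Err(\widehat\pi)\le\epsilon$. ∎

### B.4 Proof for Theorem 4

Keep the notation of B.3. Now $0\le\widehat V\le H$. By Bernstein's inequality, with probability at least $1-\delta$, every row satisfies
$$|e(i)|\le\sqrt{\frac{2\operatorname{Var}_{P_i}(\widehat V_{h+1})L}{N}}+\frac{2HL}{3N}.\tag{11}$$
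Since $N\ge100H^2L$, this implies $|e|\le1/2$.

Fix any policy $\pi$ and any $\sigma\in U$, with depth vectors $w_h$, and write $Q=P+\sigma$. Let $\theta_h$ be the total mass of the negative part $w_h^-$. Admissibility gives $P_i\ge w_h^-$ for all $i\in\mathcal I_h$. Since $\widehat V$ is the optimal value function of $(P,r+e)$,
$$b_h\le2+(1-\theta_h)b_{h+1}.$$
Summing and using $b_H\le1$ gives $\sum_{h<H}\theta_hb_{h+1}\le2H$. Hence $\sum_{h<H}\theta_hb_{h+1}^2\le2H^2$. Moreover, $P_i\le Q_i+w_h^-$, so
$$\operatorname{Var}_{P_i}(\widehat V_{h+1})\le\operatorname{Var}_{Q_i}(\widehat V_{h+1})+\theta_hb_{h+1}^2.$$

Let $Y$ be the optimal value function of $(Q,r+e+\tfrac12)$. By homogeneity, it differs from $\widehat V$ by a constant at each depth. Its rewards lie in $[0,2]$, so $0\le Q_{s,a}\cdot Y_{h+1}\le Y_h(s)\le2H$. Along a trajectory of $\pi$ under $Q$, with rows $i_h$,
$$\begin{aligned}\mathbb E\sum_{h<H}\operatorname{Var}_{Q_{i_h}}(Y_{h+1})&\le\mathbb E\Big[Y_H(s_H)^2+\sum_{h<H}\big(Y_h(s_h)^2-(Q_{i_h}\cdot Y_{h+1})^2\big)\Big]\\&\le4H\,\mathbb E\Big[Y_H(s_H)+\sum_{h<H}\big(Y_h(s_h)-Q_{i_h}\cdot Y_{h+1}\big)\Big]=4HY_1(s_0)\le8H^2.\end{aligned}$$
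The variances in (11) thus have expected sum at most $10H^2$. By Cauchy–Schwarz,
$$\langle\xi_P^{\pi,\sigma},|e|\rangle\le\sqrt{20H^3L/N}+2H^2L/(3N)\le\epsilon/2 .$$
This holds for all $\pi$ and $\sigma$. Since $\widehat\pi$ maximizes $F_\pi(P,r+e)$, we conclude that $Err(\widehat\pi)\le\epsilon$. ∎

## Appendix C: Proofs for Other Results

### C.1 Proof for Corollary 5

By B.2, condition (c) holds exactly when $g_U$ is affine in $d$. Let $\|\cdot\|_*$ be the dual of the row norm, and let $q_H$ be conjugate to $p_H$. If $p_A=p_S=\infty$, then
$$g_U(d,v)=-\big\|(\|v_{h+1}\|_*)_{h<H}\big\|_{q_H},$$
which does not depend on $d$.

Otherwise, let $v_3$ be the only nonzero component of $v$. Then $g_U=-\|v_3\|_*$ at every path indicator. At the average of these indicators, $g_U=-\|v_3\|_*|\mathcal S_2|^{-1/p_S}A^{-1/p_A}$. So $g_U$ is not affine. ∎

### C.2 Proof for Proposition 6

Write $\mu_C(w)=\min_{x\in C}x\cdot w$. Both $C_1^++C_2^-$ and $C_2^++C_1^-$ equal the hexagon $\operatorname{conv}\{\pm p,\pm q,\pm(p-q)\}$. Hence $\mu_{C_j^+}-\mu_{C_j^-}$ does not depend on $j$.

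For a path starting with action $j$, the minimal path sum is
$$\min\{\mu_{C_j^+}(v_2)+z\cdot v_3,\ \mu_{C_j^-}(v_2)-z\cdot v_3\}.$$
The same sign is therefore best for all paths. Given the sign, the two initial rows can be minimized separately. This proves (c).

Suppose that $U\simeq R+W$. Let $R_1,R_2$ be the convex hulls of the depth-1 factors of $R$. Fixing the depth-2 row of the path, the displayed minimum equals $\mu_{R_j}(v_2)+\psi(v)$, where $\psi$ is concave and independent of $j$.

Restrict $v_2$ to the unit ball, and take $z\cdot v_3$ very negative. Then $\mu_{C_j^+}-\mu_{R_j}$ is concave on that ball and independent of $j$. Being positively homogeneous, it equals $\mu_{X^+}$ for a compact convex set $X^+$. The opposite sign is treated in the same way. Thus
$$C_j^\pm=R_j+X^\pm\qquad(j=1,2).$$

As a summand of the segment $C_2^+$, the set $X^+$ is a point or a segment. A nondegenerate segment would give the triangle $C_1^+$ two parallel edges. So $X^+$ is a point, and $R_1$ is a translate of $C_1^+$. Then $C_1^-=R_1+X^-$ has an edge parallel to $q-p$. This is impossible, because its edges are parallel to $p$ and $q$. ∎

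### C.3 Proof for Proposition 7

The concave envelope $\widehat f$ of $f$ on $[0,1]^n$ agrees with $f$ at the vertices and is the minimum of finitely many affine functions. Write each of them as
$$\ell_x(z)=\frac1n\sum_{s=1}^n\big[(1-z_s)x(s,0)+z_sx(s,1)\big].$$
Let $X$ be the convex hull of these vectors $x$ and one constant vector that dominates them coordinatewise. Then $\min_{x\in X}\ell_x=\widehat f$.

Use two states at depth 3. An element of $U$ leaves depth 1 unchanged and perturbs each depth-2 row $(s,a)$ by $\eta x(s,a)(1,-1)$, for some $x\in X$. For small $\eta>0$, the uniform kernel is admissible.

At this kernel, actions with maximal immediate reward are dominant at depths 1 and 3. The remaining payoff is $\rho(z)+\theta\ell_x(z)$, where $\rho$ is affine and $\theta$ is a constant determined by the reward.

If $\theta\le0$, the dominating vector is worst for every $z$, so a pure NE exists. If $\theta>0$, the minimax theorem gives
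$$\min_{x\in X}\max_{z\in\{0,1\}^n}(\rho+\theta\ell_x)(z)=\max_{z\in[0,1]^n}(\rho+\theta\widehat f)(z)=\max_{z\in\{0,1\}^n}(\rho+\theta f)(z).$$
The last expression is the max-min value, so a pure NE exists in this case too.

Finally, give reward one to the first state of depth 3 and zero elsewhere. The robust value of $z$ is then $1/2+\eta f(z)$. ∎
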